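# The norm-based Newton's method for real symmetric eigenvalue problems: attracting cycles, and global convergence by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kim (Numer. Math. 142:941–971, 2019) applied Newton's method to an unconstrained functional whose nonzero critical points are eigenvectors of a real symmetric matrix $A$. The iteration reads its eigenvalue estimate from the norm of the iterate. For a parameter $\gamma>0$ with $A+\gamma I$ positive definite, it is known to converge provided that these norms converge. We show that this proviso can fail on an open set: whenever the two smallest distinct eigenvalues of $A+\gamma I$ have ratio near $11/9$, an open set of initial vectors is attracted to cycles of period four. We then average the eigenvalue estimates, giving the newest one weight $h$, and leave the linear system unchanged. For $0<h\le 1/3$, every nonscalar symmetric $A$ and every such $\gamma$, almost every orbit converges superlinearly to an eigenvector. The limit belongs to the smallest eigenvalue if the initial estimate lies below the spectrum and the initial overlap with the lowest eigenspace exceeds an explicit Euler product. The exponential rate of this threshold as $h\to0$ is optimal. In dimension $N$, a weight of order $1/\log N$ thus finds the smallest eigenvalue with high probability from a suitably scaled random vector.

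**Mathematics Subject Classification** 49M15 · 65F15 · 37N30

## 1 Introduction

An iteration for the smallest eigenvalue of a symmetric matrix should converge without a good initial guess, converge fast, and converge to the right eigenvalue. Let $A$ be a real symmetric $N\times N$ matrix with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Kim [1,2] approached these goals through the functional
$$F_A(\mathbf x)=\tfrac12\langle \mathbf x,A\mathbf x\rangle+\tfrac\gamma2\|\mathbf x\|^2-\gamma\|\mathbf x\|,\qquad \gamma>\max(0,-\lambda_1). \tag{1}$$
Its nonzero critical points are the eigenvectors of norm $\gamma/(\gamma+\lambda)$, where $\lambda$ is the eigenvalue, and its global minimizers belong to $\lambda_1$. Functionals of this kind go back to Auchmuty [3], and algorithms for them were studied in [4,5].

With $\mathbf y_k=\mathbf x_k/\|\mathbf x_k\|$, Newton's method for (1) is
$$\big[A-\mu_kI+(\gamma+\mu_k)\mathbf y_k\mathbf y_k^T\big]\mathbf x_{k+1}=\gamma\mathbf y_k, \tag{2}$$
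where $\mu_k=\gamma(1/\|\mathbf x_k\|-1)$. Like other Newton iterations for eigenpairs [6,7], it is a shifted inverse iteration. What distinguishes it is that the shift comes from a norm.

Theorem 1 of [1] shows that $\mathbf x_k$ converges to an eigenvector *if* $\|\mathbf x_k\|$ converges. The global results of [1] concern a capped iteration with $\gamma<0$, and they require $\lambda_1$ to be the eigenvalue closest to zero. The experiments in [1] show that the norm update finds $\lambda_1$ much more often than a Rayleigh quotient update. Two questions remain. Does the method converge from almost every start? Can its preference for $\lambda_1$ be made into a guarantee?

For the symmetric Rayleigh quotient iteration, the first question was answered by Parlett and Kahan (see [8]) and by Batterson and Smillie [9]. The iteration converges except on a null set, where it approaches a 2-cycle. That theory rests on the monotonicity of the residuals, and it does not select an eigenvalue. Failure on open sets is known for the nonsymmetric Rayleigh quotient iteration [10] and for some polynomial root finders [11]. Methods that do select an eigenvalue include hybrid iterations that are given an interval [12] and shift-and-invert methods with a procedure for locating the shift [13].

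We study (2) with the update
$$\mu_0=\gamma\Big(\frac1{\|\mathbf x_0\|}-1\Big),\qquad \mu_{k+1}=(1-h)\mu_k+h\gamma\Big(\frac1{\|\mathbf x_{k+1}\|}-1\Big),\qquad 0<h\le1. \tag{3}$$
The case $h=1$ is Newton's method, and every $h$ costs one linear solve per step. For nonscalar $A$ and $\gamma$ as in (1), we prove the following.

1. For $h=1$ the answer to the first question is negative. Every $A$ that is not positive definite, and many that are, has an interval of values of $\gamma$ for which an open set of starts is attracted to cycles (Theorem 1).
2. For $h\le1/3$ the analogue of the Parlett–Kahan theorem holds, with no condition on the spectrum (Theorem 2). A simple switch back to $h=1$ retains almost everywhere convergence and makes it quadratic (Corollary 1).
3. If $\mu_0<\lambda_1$ and the overlap of $\mathbf y_0$ with the lowest eigenspace exceeds a threshold that is exponentially small in $1/h$, the limit is a global minimizer of $F_A$ (Theorem 3). The constant in the exponent is sharp (Proposition 1).

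Section 2 contains these results and their proofs. Section 3 applies them to random initial vectors and to generalized eigenvalue problems, and Sect. 4 concludes. All statements concern exact arithmetic.

## 2 Analysis of the Newton's method

Throughout, $\lambda_1<\lambda_N$ and $\gamma>\max(0,-\lambda_1)$. We write $\lambda'$ for the smallest eigenvalue larger than $\lambda_1$, and put
$$M=I+A/\gamma,\qquad s_k=1+\mu_k/\gamma,\qquad \nu_k=1/\|\mathbf x_{k+1}\|.$$
Then $M$ is positive definite, $s_k>0$, and (2)–(3) become
$$(M-s_kI+s_k\mathbf y_k\mathbf y_k^T)\mathbf x_{k+1}=\mathbf y_k,\qquad s_{k+1}=(1-h)s_k+h\nu_k. \tag{4}$$
The state of the iteration is $(\mathbf y_k,s_k)\in S^{N-1}\times(0,\infty)$, and $\mathbf x_0=\mathbf y_0/s_0$. We denote by $\Pi_m$ the orthogonal projector onto the eigenspace of $M$ for the eigenvalue $m$.

Taking the inner product of the linear system with $\mathbf y_k$, and rearranging the system, we obtain
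$$\nu_k=\mathbf y_k^TM\mathbf y_{k+1},\qquad (M-s_kI)\mathbf y_{k+1}=\tau_k\mathbf y_k,\qquad \tau_k:=\nu_k-s_k\mathbf y_k^T\mathbf y_{k+1}. \tag{5}$$
In particular $\nu_k\le\|M\mathbf y_{k+1}\|$, so the sequences $\nu_k$, $s_k$ and $\tau_k$ are bounded.

Call an orbit *well defined* if all its linear systems are nonsingular. Call it *regular* if, in addition, no $s_k$ is an eigenvalue of $M$. A well-defined orbit that is not regular reaches a critical point in finitely many steps (compare [1, Theorem 2]). Indeed, if $M\mathbf q=s_k\mathbf q$ with $\mathbf q\ne0$, nonsingularity forces $\mathbf q^T\mathbf y_k\ne0$. Then $\tau_k=0$, so $\mathbf y_{k+1}$ is an eigenvector and $\mathbf x_j=\mathbf y_{k+1}/s_k$ for $j\ge k+2$.

For a unit vector $\mathbf y$ and $s>0$ with $R:=\|(M-sI)\mathbf y\|>0$, define
$$G(\mathbf y,s)=\frac{\mathbf y^TM(M-sI)\mathbf y}{R},\qquad c=\frac{\mathbf y^T(M-sI)\mathbf y}{R}\in[-1,1].$$
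Since $\partial_sR=-c$ and $\partial_sc=-(1-c^2)/R$, we have
$$G=R+sc>-s,\qquad \partial_sG=-\frac{s(1-c^2)}{R}=-\frac{s\sigma^2}{R^3}, \tag{6}$$
where $\sigma^2=\|M\mathbf y\|^2-(\mathbf y^TM\mathbf y)^2$.

If $s_k$ is not an eigenvalue, the system in (4) is nonsingular exactly when $\mathbf y_k^TM(M-s_kI)^{-1}\mathbf y_k\neq0$. In that case (5) gives
$$\mathbf y_{k+1}=\tau_k(M-s_kI)^{-1}\mathbf y_k,\qquad \nu_k=|G(\mathbf y_{k+1},s_k)|,\qquad \operatorname{sign}\tau_k=\operatorname{sign}G(\mathbf y_{k+1},s_k). \tag{7}$$
Along a regular orbit, each $\Pi_m\mathbf y_k$ is therefore a nonzero multiple of $\Pi_m\mathbf y_0$.

### 2.1 Failure of convergence for $h=1$

**Theorem 1** *There is an open interval $\mathcal I$ containing $11/9$, independent of $A$ and $N$, with the following property. If*
$$\frac{\gamma+\lambda'}{\gamma+\lambda_1}\in\mathcal I,$$
*then for all $\mathbf x_0$ in a nonempty open subset of $\mathbb R^N$, Newton's method for $F_A$ is well defined and converges to a cycle of period four. No point of the cycle is an eigenvector, and $\|\mathbf x_k\|$ does not converge.*

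*Proof* Multiplying $M$ by a positive constant only rescales the iterates. We first take $M=\operatorname{diag}(9,11)$.

Write $(|y_{k,1}|,|y_{k,2}|)=(\cos\phi_k,\sin\phi_k)$ and $v_k=\log\tan\phi_k$. For $s_k<11$ with $s_k\ne9$, (5) and (7) give
$$v_{k+1}=v_k+\log\frac{|s_k-9|}{11-s_k},\qquad s_{k+1}=\big|11\sin\phi_k\sin\phi_{k+1}\pm9\cos\phi_k\cos\phi_{k+1}\big|. \tag{8}$$
The upper sign applies if $s_k<9$ and the lower sign if $s_k>9$.

*Existence of the cycle.* For $z\in[0.26,0.27]$ set
$$s^+=10+z,\quad s^-=10-\frac1z,\quad Q=\frac{1+z}{1-z},\quad X=\frac{s^++s^-}{22},\quad Y=\frac{s^+-s^-}{18}.$$
The product $(X+QY)(X+Y/Q)$ equals $0.9984\ldots$ at $z=0.26$ and $1.0005\ldots$ at $z=0.27$. Fix a value of $z$ at which it equals $1$, and let $P=X+QY$. We may then define $\alpha,\beta\in(0,\pi/2)$ by
$$\sin^2\alpha=X/P,\quad \cos^2\alpha=QY/P,\qquad \sin^2\beta=XP,\quad\cos^2\beta=YP/Q.$$
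These angles satisfy $\sin\alpha\sin\beta=X$, $\cos\alpha\cos\beta=Y$ and $\tan\beta=Q\tan\alpha$. The quotient $|s-9|/(11-s)$ equals $Q$ at $s^+$ and $1/Q$ at $s^-$, and $11X\pm9Y=s^\pm$. Hence (8) exchanges $(\phi,s)=(\alpha,s^+)$ and $(\beta,s^-)$.

*Stability.* The logarithm in (8) has derivative $2/(1-z^2)$ at $s^+$ and $-2z^2/(1-z^2)$ at $s^-$. The derivatives of $11\sin\alpha\sin\beta\pm9\cos\alpha\cos\beta$ with respect to $\log\tan\alpha$ and $\log\tan\beta$ are, respectively,
$$XY(11Q\mp9)/P\qquad\text{and}\qquad XYP(11/Q\mp9).$$
Eliminating $s_k$ turns (8) into a second order recurrence for $v_k$. Its linearization along the cycle is $\delta v_{k+1}=c_i\,\delta v_k+d_i\,\delta v_{k-1}$, with $i=1$ at $(\alpha,s^+)$ and $i=2$ at $(\beta,s^-)$. With $W=2XY/(1-z^2)$, the coefficients are
$$c_1=1+\frac{W(11Q-9)}P,\qquad d_1=WP\Big(\frac{11}Q-9\Big),$$
$$c_2=1-z^2WP\Big(\frac{11}Q+9\Big),\qquad d_2=-\frac{z^2W(11Q+9)}P.$$
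On $[0.26,0.27]$ the functions $X,Y,Q$ are monotone, and
$$X\in[0.746,0.754],\qquad Y\in[0.220,0.229],\qquad Q\in[1.70,1.74].$$
Hence $P\in[1.12,1.16]$ and $W\in[0.35,0.38]$. Substituting endpoints yields
$$c_1\in[3.9,4.5],\quad -d_1\in[0.98,1.19],\quad c_2\in[0.5,0.6],\quad -d_2\in[0.56,0.70].$$
Since $d_1,d_2\ne0$, the pairs $(v_k,v_{k-1})$ and $(v_k,s_k)$ are equivalent local coordinates. The derivative of the two-step map has
$$\det=d_1d_2\in[0.54,0.84],\qquad \operatorname{tr}=c_1c_2+d_1+d_2\in[0.06,1.16].$$
Thus $|\operatorname{tr}|<1+\det<2$, and both eigenvalues lie in the open unit disc. By the implicit function theorem, the cycle and its stability persist for all eigenvalue ratios in an open interval $\mathcal I\ni11/9$. We take $\mathcal I$ small enough that one shift stays below the two eigenvalues and the other stays between them.

*General matrices.* Let $a<b$ be the two smallest distinct eigenvalues of $M$, with $b/a\in\mathcal I$. By (7), the variables
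$$v=\log\frac{\|\Pi_b\mathbf y\|}{\|\Pi_a\mathbf y\|},\qquad s,\qquad \xi_m=\frac{\|\Pi_m\mathbf y\|^2}{\|\Pi_b\mathbf y\|^2}\quad(m>b)$$
obey a closed system. It is smooth near the cycle, and on the invariant set $\xi=0$ it is the planar system above. Each step multiplies $\xi_m$ by $(b-s)^2/(m-s)^2$, which is less than $1$ because both shifts lie below $b$. The derivative of the two-step map is thus block triangular with spectral radius less than $1$. So the cycle attracts a neighborhood in these variables, and this neighborhood corresponds to an open set of vectors $\mathbf x_0$.

On the cycle, $G$ takes the two positive shift values, so $\tau_k>0$. Hence $\Pi_b\mathbf y_k$ keeps its direction, while $\Pi_a\mathbf y_k$ is reversed at every second step. The limit cycle of $\mathbf x_k$ has period four, both components are nonzero on it, and its norms take two values. □

For example, take $A=\operatorname{diag}(8,10)$ and $\gamma=1$. The cycle is approximately
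$$(0.057,0.079)\to(-0.061,0.148)\to(-0.057,0.079)\to(0.061,0.148),$$
and the eigenvalue estimates alternate between about $9.27$ and $5.26$.

The ratio in Theorem 1 equals $11/9$ at $\gamma=(9\lambda'-11\lambda_1)/2$. This value always exceeds $-\lambda_1$, and it is positive if $\lambda_1\le0$ or $\lambda'>11\lambda_1/9$. Newton's method therefore fails, for an interval of admissible $\gamma$, on every nonzero graph Laplacian and on the Dirichlet second difference matrix of every size $N\ge2$. For fixed $\gamma$ and $N\geq2$, it fails on a nonempty open set of matrices.

### 2.2 The averaged update for $h\le1/3$: global convergence

We need three lemmas. The first is local, and it allows the weight to vary from step to step.

**Lemma 1** *Let $0<h<1$ and consider a regular orbit with weights $h_k\in[h,1]$. Let $b$ be an eigenvalue of $M$ with $\Pi_b\mathbf y_0\ne0$, and put $e_k=\|(I-\Pi_b)\mathbf y_k\|/\|\Pi_b\mathbf y_k\|$.*

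*(a) If $e_k\to0$, then $s_k\to b$ and $\mathbf x_k$ converges to a critical point $\mathbf x_*$ with $M\mathbf x_*=b\mathbf x_*$. For some $C$ depending on the orbit,*
$$\|\mathbf x_k-\mathbf x_*\|\le C^k(1-h)^{k^2/2},\qquad k\ge1. \tag{9}$$

*(b) There is $\epsilon>0$, depending only on $M$, such that if $|s_k-b|\le\epsilon$ and $e_k\le\epsilon$ for one $k$, then $e_j\to0$.*

*Proof* The vectors $\Pi_b\mathbf y_k$ are parallel, so (5) and (7) give
$$e_{k+1}\le e_k\max_{m\ne b}\frac{|b-s_k|}{|m-s_k|},\qquad |\nu_k-b|\le C_0(e_k^2+e_{k+1}^2), \tag{10}$$
where $C_0$ depends only on $M$.

For (b), choose $\epsilon$ so that $2C_0\epsilon\le1$ and the maximum in (10) is at most $1/2$ when $|s_k-b|\le\epsilon$. The two inequalities in (b) then persist, and $e_j$ is at least halved at each step.

For (a), (10) gives $\nu_k\to b$, and hence $s_k\to b$. Since $\mathbf y_k^TM\mathbf y_{k+1}>0$, the direction of $\Pi_b\mathbf y_k$ is eventually constant. Thus $\mathbf x_{k+1}=\mathbf y_{k+1}/\nu_k$ converges to an eigenvector of norm $1/b$. By (10), $e_k$ decays faster than any geometric sequence. The inequality
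$$|s_{k+1}-b|\le(1-h)|s_k-b|+|\nu_k-b|$$
then gives $|s_k-b|=O((1-h)^k)$. Inserting this into (10) proves (9). □

The next lemma is where the number $1/3$ comes from. It says that a step which raises the shift does not overshoot the solution of $G(\mathbf y,s)=s$.

**Lemma 2** *Let $0<h\le1/3$, let $\mathbf y$ be a unit vector that is not an eigenvector, and suppose $|G(\mathbf y,s)|\ge s>0$. Then $s'=(1-h)s+h|G(\mathbf y,s)|$ satisfies $G(\mathbf y,s')\ge s'$.*

*Proof* Let $g(t)=G(\mathbf y,t)-t$. By (6), $g(s)\ge0$ and $g'\le-1$, so $g$ has a unique zero $s_*\ge s$. On $[s,s_*]$ the inequality $g\ge0$ reads $t(1-c)\le R$. Therefore
$$-g'(t)=1+\frac{t(1-c)(1+c)}R\le2+c\le3.$$
It follows that $g(s)\le3(s_*-s)$, and so $s'=s+hg(s)$ lies in $[s,s_*]$. □

Let $T_h$ be the map $(\mathbf y_k,s_k)\mapsto(\mathbf y_{k+1},s_{k+1})$. Its domain is the open set $\Omega$ on which $s$ is not an eigenvalue and $\mathbf y^TM(M-sI)^{-1}\mathbf y\ne0$.

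**Lemma 3** *For $0<h\le1$, preimages of null sets under $T_h$ are null, and almost every orbit is regular.*

*Proof* For each $\mathbf y$, only finitely many $s$ are excluded from $\Omega$, so its complement is null. By (7), $T_h$ is the local diffeomorphism $(\mathbf y_k,s_k)\mapsto(\mathbf y_{k+1},s_k)$ followed by
$$(\mathbf y,s)\mapsto\big(\mathbf y,\,(1-h)s+h|G(\mathbf y,s)|\big). \tag{11}$$
By (6), the Jacobian of (11) can vanish only if $(1-h)^2R^6=h^2\sigma^4s^2$. If $\mathbf y$ is not an eigenvector, this is a nontrivial polynomial equation in $s$. Eigenvectors form a null set, so (11) is a local diffeomorphism almost everywhere. This proves the first claim. The second follows by taking iterated preimages of the complement of $\Omega$. □

**Theorem 2** *Let $0<h\le1/3$. Every well-defined orbit of (2)–(3) satisfies one of the following.*

1. *The vectors $\mathbf x_k$ converge at the rate (9) to an eigenvector that is a critical point of $F_A$, and $\mu_k$ converges to its eigenvalue.*
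2. *The estimates $\mu_k$ converge to the midpoint of two distinct eigenvalues, and $\mathbf x_k$ converges to a cycle of period two.*

*For almost every $\mathbf x_0\in\mathbb R^N$, the orbit is well defined and the first alternative holds.*

*Proof* We may assume that the orbit is regular. Call an eigenvalue $m$ of $M$ *active* if $\Pi_m\mathbf y_0\ne0$. In Steps 1–3 we work in the span of the vectors $\Pi_m\mathbf y_0$, which contains the orbit. We write $y_m$ for the coordinate of $\mathbf y$ along $\Pi_m\mathbf y_0/\|\Pi_m\mathbf y_0\|$. The idea is to examine the orbit at the times when the shift is nearly as large as it can be.

*Step 1: the upper limit of the shifts.* Let $S=\limsup s_k$. Let $b$ be the active eigenvalue closest to $S$, taking the larger one in case of a tie. For active $m>b$ we have $S<(b+m)/2$. So $|b-s_k|/|m-s_k|$ is eventually bounded by a constant less than $1$, and
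$$y_{k,m}/y_{k,b}\to0\qquad(m>b). \tag{12}$$
If $b$ is the smallest active eigenvalue, Lemma 1(a) gives the first alternative.

Otherwise let $a$ be the largest active eigenvalue below $b$. By (12), $\nu_k\le\|M\mathbf y_{k+1}\|\le b+o(1)$. Hence
$$(a+b)/2\le S\le b.$$
Suppose $S=b$, and choose $k_i\to\infty$ with $s_{k_i}\to b$. From $h\nu_{k_i-1}=s_{k_i}-(1-h)s_{k_i-1}$ we get $\liminf\nu_{k_i-1}\ge b$. Thus $\|M\mathbf y_{k_i}\|\to b$, which together with (12) forces $|y_{k_i,b}|\to1$. Lemma 1 again gives the first alternative. From now on, assume $S<b$.

*Step 2: limit points with shift $S$.* Let $k_i\to\infty$ be any sequence with $s_{k_i}\to S$ and $\mathbf y_{k_i}\to\mathbf y$. Since $S$ is not an active eigenvalue, $G$ is continuous near $s=S$. We claim that
$$G(\mathbf y,S)\ge S. \tag{13}$$
If $s_{k_i}\ge s_{k_i-1}$ for infinitely many $i$, then $|G(\mathbf y_{k_i},s_{k_i-1})|\ge s_{k_i-1}$ for those $i$. Lemma 2 gives $G(\mathbf y_{k_i},s_{k_i})\ge s_{k_i}$, and (13) follows. Otherwise $s_{k_i-1}>s_{k_i}$ for large $i$, so $s_{k_i-1}\to S$ and $\nu_{k_i-1}\to S$. Then $|G(\mathbf y,S)|=S$, and (6) gives (13).

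By (12), $\mathbf y$ has no component above $b$. Since $G(\mathbf y,S)>0$, we must have $y_b\ne0$. Put $u_m=y_m^2/y_b^2$ for active $m\le a$. Then
$$G(\mathbf y,S)=\frac{b(b-S)-\sum u_m\,m(S-m)}{\sqrt{\big(1+\sum u_m\big)\big((b-S)^2+\sum u_m(S-m)^2\big)}}. \tag{14}$$
Here $0<m<S$ and the numerator is positive. So (14) increases strictly when any $u_m$ is decreased.

Let $\mathbf y'$ be the normalization of $(M-SI)^{-1}\mathbf y$. Its ratios are
$$u'_m=u_m\frac{(b-S)^2}{(S-m)^2}\le u_m .$$
By (7), $\nu_{k_i}\to|G(\mathbf y',S)|$. On the other hand, $h\nu_{k_i}=s_{k_i+1}-(1-h)s_{k_i}$ shows that this limit is at most $S$. Therefore
$$S\ge G(\mathbf y',S)\ge G(\mathbf y,S)\ge S.$$
It follows that $u'=u$ and $G(\mathbf y,S)=S$. The case $u=0$ is impossible, since then $G=b$. Hence $S=(a+b)/2$, and $u_a$ is the only nonzero ratio. Now (14) reads $(b-au_a)/(1+u_a)=S$, so
$$u_a=u_*:=\frac{b-a}{3a+b}. \tag{15}$$

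*Step 3: convergence of the shifts.* Let $U_k=y_{k,a}^2/y_{k,b}^2$. By Step 2 and compactness, $U_{k_i}\to u_*$ along every sequence $k_i\to\infty$ with $s_{k_i}\to S$. Also,
$$U_{k+1}/U_k=(b-s_k)^2/(s_k-a)^2.$$
Suppose that $s_k\le S-\eta$ infinitely often, for some $\eta>0$. The last quotient is at least $1$ when $s_k\le S$, and at least some $\Theta>1$ when $0<s_k\le S-\eta$.

For each integer $i>1/\eta$ we can choose $i<k_i<l_i$ such that:

- $s_{k_i}\geq S-1/i$ and $s_{l_i}\ge S-1/i$;
- $s_k<S-1/i$ for all $k_i<k<l_i$;
- $s_k\le S-\eta$ for at least one of these $k$.

Then $s_{k_i}\to S$, $s_{l_i}\to S$, $U_{k_i+1}/U_{k_i}\to1$ and $U_{l_i}\ge\Theta U_{k_i+1}$. In the limit $u_*\ge\Theta u_*$, a contradiction.

Thus $s_k\to S$ and $\nu_k\to S$. By Step 2 the squared coordinates of $\mathbf y_k$ converge, and $\tau_k>0$ for large $k$. So $y_{k,b}$ eventually keeps its sign while $y_{k,a}$ alternates. This is the second alternative.

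*Step 4: the second alternative has measure zero.* For almost every start the orbit is regular and all eigenvalues are active, so that $a<b$ are consecutive eigenvalues of $M$. Let $\Sigma$ be the compact set of states with $s=(a+b)/2$, $\mathbf y=\Pi_a\mathbf y+\Pi_b\mathbf y$ and $\|\Pi_a\mathbf y\|^2=u_*\|\Pi_b\mathbf y\|^2$. Every point of $\Sigma$ is fixed by $T_h^2$.

On $\Sigma$ we have $G=s$ and $c<1$. By (6), the Jacobian of (11) there is $1-h(2+c)>0$. So $T_h^2$ is a local diffeomorphism near $\Sigma$.

Fix a point of $\Sigma$, and restrict $\mathbf y$ to the invariant plane spanned by its two components. With $v=\log(y_b^2/y_a^2)$, one step reads
$$v'=v+2\log\frac{s-a}{b-s},\qquad s'=(1-h)s+hG(v',s).$$
At the fixed point, the monic characteristic polynomial of the derivative takes the value $-8h\,\partial_vG/(b-a)$ at $1$. This is negative, because $G=(be^v-a)/(e^v+1)$ when $s=(a+b)/2$. So the derivative of $T_h^2$ has an eigenvalue larger than $1$.

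We now use the center-stable manifold theorem [14, Theorem III.7], in the way that is standard for avoiding saddles [15]. It applies to a fixed point of a $C^1$ local diffeomorphism whose derivative has an eigenvalue of modulus greater than $1$. It provides an open neighborhood such that all points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

Cover $\Sigma$ by finitely many such neighborhoods. If the second alternative holds, the even iterates converge to a point of $\Sigma$, so one of them lies in one of finitely many null sets. Lemma 3 completes the proof. □

The quadratic rate of Newton's method can be recovered without a line search.

**Corollary 1** *Let $0<h\le1/3$. In the update of $\mu_{k+1}$, use the weight $1$ if $\|\mathbf y_{k+1}-\mathbf y_k\|\le2^{-k}$, and the weight $h$ otherwise. For almost every $\mathbf x_0$, this iteration eventually coincides with Newton's method and converges quadratically to a critical point of $F_A$.*

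*Proof* There are countably many finite sequences of weights. By Lemma 3, almost every orbit is therefore regular and never meets the exceptional null set of Theorem 2. If the test succeeded only finitely often on such an orbit, its tail would satisfy (9). The test would then succeed for all large $k$, a contradiction.

So the test succeeds infinitely often. Along those indices, (5) gives
$$(M-s_{k+1}I)\mathbf y_{k+1}=\tau_k(\mathbf y_k-\mathbf y_{k+1})+s_k(1-\mathbf y_k^T\mathbf y_{k+1})\mathbf y_{k+1}\to0 .$$
A subsequence of states thus converges to an eigenpair of $M$, with eigenvalue $b$ say. Lemma 1 gives (9), so the test succeeds for all large $k$. From then on, $\|\mathbf x_k-\mathbf x_*\|$ is comparable to $e_k+|s_k-b|$, which converges quadratically by (10). □

### 2.3 Convergence to the smallest eigenvalue

By Lemma 1(b), every eigenvalue attracts a set of starts of positive measure. A guarantee for $\lambda_1$ must therefore assume something about the start. For $h,r\in(0,1)$ define
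$$E(h,r)=\prod_{j=1}^{J}\big(1-(1-h)^j\big),\qquad J=\min\{j\ge1:(1-h)^j\le r\}.$$
Comparing its logarithm with a Riemann sum gives
$$\lim_{h\to0}h\log\frac1{E(h,r)}=\int_0^{\log(1/r)}\log\frac1{1-e^{-u}}\,du=\frac{\pi^2}6-\operatorname{Li}_2(r), \tag{16}$$
where $\operatorname{Li}_2(r)=\sum_{n\ge1}r^n/n^2$. Let $\theta_k$ be the angle between $\mathbf x_k$ and the eigenspace of $\lambda_1$.

**Theorem 3** *Let $h,r\in(0,1)$. Suppose that*
$$\mu_0<\lambda_1,\qquad \frac{\lambda_N-\lambda_1}{\lambda_N-\mu_0}\le r, \tag{17}$$
*and that $\omega:=\cos\theta_0>E(h,r)$. Then $\mu_k<\lambda_1$ for all $k$, every system (2) is positive definite, and $\mathbf x_k$ converges to a global minimizer of $F_A$ at the rate (9). Moreover, for all $k\geq1$,*
$$\tan\theta_k\le\tan\theta_0\left(1+\frac{\lambda'-\lambda_1}{\gamma+\lambda_1}\cdot\frac{k}{1/h+\log(1/\omega)}\right)^{-k}. \tag{18}$$

*Proof* Let $m_1<m_2$ be the two smallest distinct eigenvalues of $M$. Put $d_k=m_1-s_k$ and $q=1-h$. As long as $d_k>0$, the system in (4) is positive definite and $\tau_k>0$. We may then define
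$$B_k=d_k(M-s_kI)^{-1},\qquad t_k=\|B_k\mathbf y_k\|.$$
The eigenvalues of $B_k$ lie in $(0,1]$, and
$$\mathbf y_{k+1}=B_k\mathbf y_k/t_k,\qquad \tau_k=d_k/t_k,\qquad\cos\theta_{k+1}=\cos\theta_k/t_k. \tag{19}$$
By (4) and (5),
$$d_{k+1}=d_k\Big(1-\frac h{t_k}\Big)+hs_k(1-\mathbf y_k^T\mathbf y_{k+1}). \tag{20}$$
So the shift can reach $m_1$ only after a step with $t_k\le h$. We show that such a step must be preceded by more growth of $\cos\theta_k$ than is possible.

Suppose $t_k>h$, and let $\alpha=1-h/t_k\in(0,1)$. Then $d_{k+1}\ge\alpha d_k>0$. On an eigenvector of $M$ where $B_k$ has eigenvalue $\beta$, the eigenvalue of $B_{k+1}$ is therefore at least
$$f(\beta)=\frac{\alpha\beta}{1-(1-\alpha)\beta}.$$
The function
$$f(\sqrt x)^2=\alpha^2\sum_{n\ge0}(n+1)(1-\alpha)^nx^{1+n/2}$$
is increasing and convex on $[0,1]$. Also $\|B_k\mathbf y_{k+1}\|\ge\mathbf y_k^TB_k\mathbf y_{k+1}=t_k$. Jensen's inequality gives
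$$t_{k+1}\ge\|f(B_k)\mathbf y_{k+1}\|\ge f(\|B_k\mathbf y_{k+1}\|)\ge f(t_k)=\frac{t_k-h}{1-h},$$
that is,
$$1-t_k\ge q\,(1-t_{k+1}). \tag{21}$$

Assume that $K$ is the first index with $t_K\le h$. Then $d_0,\dots,d_K>0$, and (21) gives $1-t_{K-j}\ge q^{j+1}$ for $0\le j\le K$. By (17), the smallest eigenvalue of $B_0$ is at least $1-r$. Hence $q^{K+1}\le1-t_0\le r$, and so $K+1\ge J$. Now (19) yields
$$\omega=\cos\theta_{K+1}\prod_{k=0}^Kt_k\le\prod_{j=1}^{K+1}(1-q^j)\le E(h,r),$$
a contradiction. Thus $t_k>h$ and $d_k>0$ for all $k$.

For the rate, note that $\mathbf y_k^T\mathbf y_{k+1}\ge\mathbf y_k^TB_k^2\mathbf y_k/t_k=t_k$. By (19),
$$\sum_k(1-\mathbf y_k^T\mathbf y_{k+1})\le\sum_k\log(1/t_k)\le\log(1/\omega).$$
From (20), $hd_k\le d_k-d_{k+1}+hm_1(1-\mathbf y_k^T\mathbf y_{k+1})$. Summing, we obtain
$$\sum_kd_k\le m_1\big(1/h+\log(1/\omega)\big).$$
Step $k$ multiplies $\tan\theta_k$ by at most $d_k/(d_k+m_2-m_1)$. The logarithm of this factor is increasing and concave in $d_k$, so Jensen's inequality gives (18). Lemma 1(a) gives the remaining claims. □

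The constant in (16) cannot be improved, even if null sets of starts are ignored.

**Proposition 1** *Let $r\in(0,1)$ and $\kappa>\pi^2/6-\operatorname{Li}_2(r)$. There are a $3\times3$ positive definite matrix $A$ with distinct eigenvalues and a sequence of weights $h\to0$ with the following property. For $\gamma=1$ and each of these weights, a set of starts of positive measure satisfies (17) and $\cos\theta_0\ge e^{-\kappa/h}$, but converges to an eigenvector for $\lambda_2$.*

*Proof* Let $L=\log(1/r)$. By (16), we can choose an odd integer $p$ so large that
$$I_p:=\int_{-L/p}^{L}\log^+\frac1{|1-e^{-u}|}\,du<\kappa.$$
Take $A=M-I$, where
$$M=\operatorname{diag}(m_1,m_2,m_3)=\operatorname{diag}(2-r,\ 2-r^{1+1/p},\ 2).$$
For large odd $n$, set
$$q=1-h=r^{2/(pn)},\qquad K=(p+1)n/2,\qquad \bar s_k=2-q^k.$$
Then $K=O(1/h)$ and $\bar s_K=m_2$. Moreover $m_1=2-q^{pn/2}$, where $pn/2$ is half an odd integer. So $|\bar s_k-m_1|$ for $k\le K$ and $|\bar s_k-m_2|$ for $k<K$ are bounded below by a constant multiple of $h$.

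For $j=1,2$, step $k$ multiplies $\xi_{k,j}=|y_{k,j}/y_{k,3}|$ by $\varphi_j(s_k)$, where $\varphi_j(s)=|2-s|/|m_j-s|$. We have $\varphi_1(\bar s_k)=1/|1-e^{-u_k}|$ with $u_k=(pn/2-k)\log(1/q)$. The integrand of $I_p$ is monotone on each side of $0$, so
$$h\sum_{k=0}^K\log^+\varphi_1(\bar s_k)\to I_p. \tag{22}$$
Also $\varphi_2(\bar s_k)\ge1$ for $k<K$. Put $D=\prod_{k<K}\varphi_2(\bar s_k)$.

Consider the regular orbits that start in the open set
$$1-h^4<s_0<1,\qquad 2<e^{\kappa/h}\xi_{0,1}<3,\qquad h^2<D\,\xi_{0,2}<2h^2.$$
They satisfy (17), and $\cos\theta_0\ge e^{-\kappa/h}$ for small $h$.

Let $C_1=\max(1,34C_0)$, with $C_0$ from (10). We show by induction that $|s_k-\bar s_k|\le C_1h^4$ for $k\le K$, when $h$ is small. Suppose this holds up to some $k<K$. Then $\varphi_j(s_i)/\varphi_j(\bar s_i)=1+O(h^3)$ for $i\le k$, so all partial products of these quotients lie in $[1/2,2]$. By (22) and the choice of $D$, we get $\xi_{i,1}\le h^2$ and $\xi_{i,2}\le4h^2$ for $i\le k+1$. Now (10) with $b=2$ gives $|\nu_k-2|\le C_1h^4$. The identity
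$$s_{k+1}-\bar s_{k+1}=q(s_k-\bar s_k)+h(\nu_k-2)$$
closes the induction.

At step $K$ we have $\xi_{K,2}\ge h^2/2$ and $|s_K-m_2|\le C_1h^4$. Hence $\xi_{K+1,2}\to\infty$ as $h\to0$, while $\xi_{K+1,1}\to0$ by (22). Also $s_{K+1}=m_2+O(h)$. These estimates are uniform over the chosen starts. For small $h$, Lemma 1 applies with $b=m_2$. □

## 3 Applications

### 3.1 Random initial vectors

The experiments in [1] use random starts. Randomness alone does not protect Newton's method from the cycle.

**Corollary 2** *There are positive definite $N\times N$ matrices $A_N$ such that Newton's method with $\gamma=1$, started uniformly on the unit sphere, converges to a cycle of period four with probability tending to $1$ as $N\to\infty$.*

*Proof* Take $s^-<9$ and $\beta$ from the proof of Theorem 1. Let $M=I+A_N$ have the eigenvalue $9/s^-$ with multiplicity $\lfloor N\cos^2\beta\rfloor$, and let all its other eigenvalues equal $11/s^-$. The system for $(v,s)$ does not depend on $N$. After rescaling, $s_0=1$ corresponds to $s^-$. By the law of large numbers, $v_0\to\log\tan\beta$ in probability. □

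With averaging, a bound on $\|A\|$ is all the prior information that is needed.

**Corollary 3** *Let $A$ be symmetric and nonscalar with $\|A\|\le L$. Take $\gamma=6L$ and $h=1/(2p)$, where $p\ge2$ is an integer. Let $\mathbf x_0$ have a rotation invariant density supported in $\{\|\mathbf x\|\ge2\}$. Then (2)–(3) converges to an eigenvector almost surely. The eigenvalue is $\lambda_1$ with probability at least*
$$1-\sqrt N\,\frac{p!}{(2p)^p}\ \ge\ 1-2\sqrt N\,4^{-p}.$$

*Proof* The first claim follows from Theorem 2. Since $\mu_0\le-3L$, condition (17) holds with $r=1/2$. From $1-(1-h)^j\le jh$ we get $J\ge p$ and $E(h,1/2)\le p!/(2p)^p$. A fixed coordinate of a uniformly distributed unit vector has modulus at most $t$ with probability at most $t\sqrt N$. Now apply Theorem 3. □

For $N=10^6$, the weight $h=1/16$ thus finds $\lambda_1$ with probability above $0.99$, whatever the gaps and multiplicities in the spectrum. The number of steps needed does depend on the spectrum, and we claim no gain in complexity over shift-and-invert methods such as [13].

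### 3.2 Generalized eigenvalue problem $A\mathbf x=\lambda B\mathbf x$

Let $B$ be positive definite. The substitutions $\tilde{\mathbf x}=B^{1/2}\mathbf x$ and $\tilde A=B^{-1/2}AB^{-1/2}$ turn the iteration [1, Eq. (36)] into (2). All the results above therefore hold for the pencil $A-\lambda B$, with norms, angles and rotation invariance taken in the $B$ inner product. The square root of $B$ is needed only for this reduction, and not in the iteration.

## 4 Conclusion

The assumption that $\|\mathbf x_k\|$ converges cannot be removed from [1, Theorem 1], even for almost every start. After averaging the eigenvalue estimates with weight $h\le1/3$, it is no longer needed: the only well-defined orbits that fail to converge approach unstable 2-cycles, and they form a null set. For starts satisfying (17), averaging also turns the observed preference for the smallest eigenvalue into a guarantee, with the sharp exponent $\pi^2/6-\operatorname{Li}_2(r)$.

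We do not claim that $1/3$ is the largest weight for which Theorem 2 holds. The cycle of Theorem 1 is hyperbolic and so persists for $h$ close to $1$. The first weight at which almost everywhere convergence fails remains to be determined.
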